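# A short proof of a corrected stability result for a cascade perturbed system under active disturbance rejection control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the practical stability result of Patelski and Pazderski for active disturbance rejection control of a second-order plant with first-order input dynamics. The result is false as printed, and a short proof of its corrected form is given. The proof rests on one observation: relative to the reference, the velocity of the closed-loop state is a constant linear function of the error vector. It is assumed that the nonlinear terms are globally Lipschitz, that the first three derivatives of the reference are bounded, and that a stability margin $\Lambda$ is positive. For an explicit perturbation level $\Gamma$, the errors are then asymptotically bounded by $\Gamma/\Lambda$ in the root-mean-square sense. Pointwise, they are ultimately bounded by $\chi\Gamma/\Lambda$, where $\chi^2$ is the condition number of the Lyapunov matrix. Counterexamples show that both printed constants need correction and that $\chi$ cannot be replaced by one.

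## 1 Introduction

Trajectory tracking with an incomplete model and an unmeasured state is a basic problem of feedback design. In active disturbance rejection control (ADRC), developed by Han and Gao [5, 6], the uncertain terms are collected into one signal, estimated by an extended state observer (ESO) and subtracted from the input. The stability of such loops has been examined with Lyapunov functions [1] and singular perturbations [10].

In practice the computed input reaches the plant through an actuator. The influence of unmodelled actuator dynamics on output feedback was studied by Aldhaheri and Khalil [2], and it remains a concern in ADRC design [3]. Patelski and Pazderski [9] considered a fully actuated second-order plant with first-order input dynamics and disturbances with bounded partial derivatives. Their main result, [9, Proposition 1], asserts practical stability with an error bound $\Gamma_V/\Lambda_V$. To obtain it, they rescale the error dynamics, expand the derivative of the control law, split the derivative of a Lyapunov function into four terms and estimate these through eight matrices of partial derivatives. We know of no other proof.

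Here these computations are replaced by six first-order identities and a Lipschitz estimate. The plant, controller, error vector and Lyapunov function are those of [9]. The regularity assumptions are weaker, since the nonlinear terms need not be differentiable.

The proposition cannot be proved word for word, because its printed hypotheses admit unbounded solutions. We prove it with the following corrections.

- The printed condition $\Gamma_V\ge0$, which always holds, is replaced by positivity of the margin.
- The two constants are repaired. Ours are at least as good as those of [9] once the slips listed in Section 3 are removed.
- The bound $\Gamma/\Lambda$ holds for the limit of the error norm whenever that limit exists, and always in the root-mean-square sense. For the upper limit a factor $\chi$ appears, and we show that it cannot be omitted.

Several ingredients are known. Building a Lyapunov function from the velocity of the state goes back to Krasovskii [8], and a recent version for time-varying systems is [4, Theorem 2(ii)]. A bound on the disturbance rate which is affine in the errors is used in [11] for a plant without input dynamics. The last step is the standard treatment of non-vanishing perturbations [7, Section 9.2]. None of these results is invoked in the proof.

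Section 2 describes the closed loop and contains the whole proof. Section 3 compares the result with the printed statement and gives the counterexamples. Conclusions are drawn in Section 4. The Appendix serves Section 3 only.

## 2 Controller, observer and closed-loop stability

### 2.1 Model of the cascade plant

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The plant is

$$
\dot x_1=x_2,\qquad \dot x_2=Bu+h(x_1,x_2)+q(x_1,x_2,u,t),\qquad \dot u=T^{-1}(v-u),\tag{1}
$$

where $x_1,x_2,u,v\in\mathbb R^n$, the matrix $B$ is invertible, and $T$ is diagonal with positive entries. The function $h=h_1+h_2$ is known and $q$ is unknown. The controller measures $x_1$ and sets $v$.

### 2.2 Control system and its errors

For a reference $x_d$ and an observer state $(\hat z_1,\hat z_2,\hat z_3)$, put

$$
\hat e_1:=x_d-\hat z_1,\qquad \hat e_2:=\dot x_d-\hat z_2,\qquad h_u:=h_1(\hat z_1,\hat z_2)+h_2(x_d,\dot x_d).
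$$

With constant $n\times n$ gain matrices, the feedback and the ESO are

$$
Bv=K_p\hat e_1+K_d\hat e_2-\hat z_3+\ddot x_d-h_u,\tag{2}
$$

$$
\begin{aligned}
\dot{\hat z}_1&=\hat z_2+K_1(x_1-\hat z_1),\\
\dot{\hat z}_2&=\hat z_3+h_u+Bv+K_2(x_1-\hat z_1),\\
\dot{\hat z}_3&=K_3(x_1-\hat z_1).
\end{aligned}\tag{3}
$$

The total disturbance is $z_3:=h+q-h_u$. The tracking, observation and input errors are

$$
e_1:=x_d-x_1,\quad e_2:=\dot x_d-x_2,\quad \tilde z:=(x_1-\hat z_1,\ x_2-\hat z_2,\ z_3-\hat z_3),\quad \tilde u:=v-u.
$$

For bandwidth parameters $\omega,\kappa>0$, the scaled error vector of [9] is

$$
\zeta:=\Big(e_1,\ \frac{e_2}{\kappa\omega},\ \tilde z_1,\ \frac{\tilde z_2}{\omega},\ \frac{\tilde z_3}{\omega^2},\ \tilde u\Big)\in\mathbb R^{6n}.\tag{4}
$$

Now consider the closed-loop state relative to the reference, $X:=(e_1,e_2,\hat e_1,\hat e_2,\hat z_3,u)$. Substituting (2) into (1) and (3), with $u=v-\tilde u$, gives

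$$
\begin{aligned}
\dot e_1&=e_2, & \dot e_2&=-K_p\hat e_1-K_d\hat e_2-\tilde z_3+B\tilde u,\\
\dot{\hat e}_1&=\hat e_2-K_1\tilde z_1,\qquad & \dot{\hat e}_2&=-K_p\hat e_1-K_d\hat e_2-K_2\tilde z_1,\\
\dot{\hat z}_3&=K_3\tilde z_1, & \dot u&=T^{-1}\tilde u.
\end{aligned}\tag{5}
$$

Since $\hat e_i=e_i+\tilde z_i$, each right-hand side is linear in $\zeta$. Thus $\dot X=M\zeta$ for a constant matrix $M$.

Conversely, $\tilde z_i=\hat e_i-e_i$ for $i=1,2$, while $\tilde z_3=z_3-\hat z_3$ and $\tilde u=v-u$ with $v$ given by (2). Hence, for a constant matrix $N$,

$$
\zeta=NX+\varphi,\qquad \varphi:=\big(0,\,0,\,0,\,0,\ \omega^{-2}z_3,\ B^{-1}(\ddot x_d-h_u)\big).\tag{6}
$$

Therefore, wherever $\varphi$ is differentiable,

$$
\dot\zeta=A\zeta+\dot\varphi,\qquad A:=NM.\tag{7}
$$

The proof does not require this product to be multiplied out.

### 2.3 Stability analysis

**Assumption 1.** The reference is of class $C^3$, and $\|x_d^{(k)}(t)\|\le x_{bk}$ for $k=1,2,3$ and all $t\ge0$.

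**Assumption 2.** For $i=1,2$, the function $h_i$ is globally Lipschitz, with constant $h_{ia}$ in its first argument and $h_{ib}$ in its second.

**Assumption 3.** The function $q$ is globally Lipschitz, with constants $q_{z1},q_{z2},q_u,q_t$ in its four arguments.

By the mean value inequality, the bounds on partial derivatives assumed in [9] imply Assumptions 2 and 3 with the same constants.

The right-hand side of the closed loop (1)–(3) is continuous in time and globally Lipschitz in the state. Each initial condition therefore gives a unique $C^1$ solution on $[0,\infty)$. Along it, $\varphi$ and $\zeta$ are locally Lipschitz. Hence (7) and the differential inequalities below hold almost everywhere and may be integrated.

Take symmetric positive definite matrices $P_c\in\mathbb R^{2n\times2n}$ and $P_o\in\mathbb R^{3n\times3n}$, and set

$$
P:=\operatorname{diag}(P_c,P_o,I),\quad V:=\tfrac12\zeta^TP\zeta,\quad Q:=-\omega^{-1}(PA+A^TP),\quad \lambda:=\tfrac12\omega\lambda_{\min}(Q).\tag{8}
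$$

Let $C_1:=[0\ \ 0\ \ I]^T$, $p:=\omega^{-2}\|P_oC_1\|$ and $\beta:=\|B^{-1}\|$. From (6), (7) and $z_3=(h+q)-h_u$ we obtain

$$
\dot V\le-\lambda\|\zeta\|^2+\|\zeta\|\Big(p\,\big\|\tfrac{d}{dt}(h+q)\big\|+(p+\beta)\|\dot h_u\|+\beta x_{b3}\Big).\tag{9}
$$

The rate of a Lipschitz function along a curve is at most the sum of the speeds of its arguments, weighted by the Lipschitz constants. For $i=1,2$ we have $\|\dot x_i\|\le x_{bi}+\|\dot e_i\|$ and $\|\dot{\hat z}_i\|\le x_{bi}+\|\dot{\hat e}_i\|$. Consequently,

$$
\big\|\tfrac{d}{dt}(h+q)\big\|\le d_h+d_q+\sigma(\zeta),\qquad \|\dot h_u\|\le d_h+\sigma_u(\zeta),\tag{10}
$$

where

$$
\begin{aligned}
d_h&:=(h_{1a}+h_{2a})x_{b1}+(h_{1b}+h_{2b})x_{b2},\\
d_q&:=q_{z1}x_{b1}+q_{z2}x_{b2}+q_t,\\
\sigma(\zeta)&:=(h_{1a}+h_{2a}+q_{z1})\|\dot e_1\|+(h_{1b}+h_{2b}+q_{z2})\|\dot e_2\|+q_u\|\dot u\|,\\
\sigma_u(\zeta)&:=h_{1a}\|\dot{\hat e}_1\|+h_{1b}\|\dot{\hat e}_2\|.
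\end{aligned}
$$

In the last two lines the dotted symbols stand for the linear functions of $\zeta$ listed in (5). Thus $\sigma$ and $\sigma_u$ are fixed seminorms on $\mathbb R^{6n}$. Define the margin and the perturbation level by

$$
\Lambda:=\lambda-\max_{\|\zeta\|=1}\big(p\,\sigma(\zeta)+(p+\beta)\sigma_u(\zeta)\big),\qquad \Gamma:=\beta(x_{b3}+d_h)+p(2d_h+d_q).\tag{11}
$$

The stability conditions are

- **C1** $Q\succ0$,
- **C2** $\Lambda>0$.

Condition C2 implies C1, which is listed for comparison with [9].

**Proposition 1.** *Let Assumptions 1–3 hold, and let $P_c,P_o$ be such that C1 and C2 are satisfied. Put $\chi:=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}$ and $\alpha:=\Lambda/\lambda_{\max}(P)$. Then the closed loop (1)–(3) is practically stable: every solution satisfies, for all $t\ge0$,*

$$
\|\zeta(t)\|^2\le\chi^2\Big(\exp(-\alpha t)\|\zeta(0)\|^2+\frac{\Gamma^2}{\Lambda^2}\Big).\tag{12}
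$$

*Moreover,*

$$
\limsup_{t\to\infty}\|\zeta(t)\|\le\chi\frac{\Gamma}{\Lambda},\qquad \limsup_{t\to\infty}\Big(\frac1t\int_0^t\|\zeta\|^2d\tau\Big)^{1/2}\le\frac{\Gamma}{\Lambda}.\tag{13}
$$

*In particular, $\lim_{t\to\infty}\|\zeta(t)\|\le\Gamma/\Lambda$ whenever this limit exists.*

*Proof.* Inserting (10) into (9) and completing the square gives

$$
\dot V\le-\Lambda\|\zeta\|^2+\Gamma\|\zeta\|\le-\frac{\Lambda}{2}\|\zeta\|^2+\frac{\Gamma^2}{2\Lambda}.\tag{14}
$$

We have $\lambda_{\min}(P)\|\zeta\|^2\le2V\le\lambda_{\max}(P)\|\zeta\|^2$. Hence $\dot V\le-\alpha V+\Gamma^2/(2\Lambda)$, so that

$$
V(t)\le\exp(-\alpha t)V(0)+\frac{\Gamma^2}{2\alpha\Lambda}.
$$

This yields (12) and the first bound in (13). Integrating (14) directly and using $V(t)\ge0$ gives

$$
\int_0^t\|\zeta\|^2d\tau\le\frac{2V(0)}{\Lambda}+t\,\frac{\Gamma^2}{\Lambda^2},
$$

which yields the second bound. If $\|\zeta(t)\|$ converges, its root mean square has the same limit. ∎

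**Remark 1.** Condition C1 is the condition C1 of [9]. The term $Y_1$ of [9, (29)] is what remains of $\dot V$ when $\dot z_3$, $\dot h_u$ and $\dddot x_d$ are deleted. By (7) it equals $\zeta^TPA\zeta$, so $Q$ is the matrix $Q_{Y1}$ of [9]. Its first two diagonal blocks are $\kappa\bar Q_c$ and $\bar Q_o$, and choosing $P_c,P_o$ amounts to choosing $\bar Q_c,\bar Q_o$. Here the Lyapunov equations [9, (23)] are read as $\bar H^T\bar P+\bar P\bar H=-\bar Q$, which is the form used in [9, (26)].

**Remark 2.** The conditions can be met whenever the tracking and observer diagonal blocks of $A$ are Hurwitz, as required in [9]. Choose $P_c,P_o$ to be Lyapunov matrices for these blocks. By (5), the observer rows of $A$ do not involve $e_1,e_2$. Multiplying $P_o$ by a large number therefore makes the leading $5n\times5n$ block of $Q$ positive definite. The matrix $T$ enters $Q$ only through its last diagonal block $2\omega^{-1}T^{-1}$, so C1 holds for small $\|T\|$. With these data fixed, C2 holds for sufficiently small Lipschitz constants. No restriction is placed on $q_t$ or on the $x_{bk}$.

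## 3 Comparison with the printed statement and examples

### 3.1 The constants

In the present notation, the perturbation level printed in [9, (41)] is

$$
\Gamma_V=\beta d_h+p\big(q_{z1}x_{b1}+q_{z2}x_{b2}+\|B\|q_{z2}+\|T^{-1}\|q_u+\|P_oC_1\|q_t\big).
$$

The printed margin $\Lambda_V$ of [9, (40)] does not depend on $q_u$. It reduces to $\lambda$ when $q_{z1}$, $q_{z2}$ and the constants of Assumption 2 vanish. Four repairs bring these formulae into agreement with the derivation that precedes them.

1. The quantity $p(\|B\|q_{z2}+\|T^{-1}\|q_u)$ comes from terms of [9, (38)] which are quadratic in the errors. It must be subtracted from $\Lambda_V$ instead of being added to $\Gamma_V$.
2. The terms $\beta x_{b3}$ and $2pd_h$, obtained in [9, (32), (35)], must be kept in $\Gamma_V$. The second factor $\|P_oC_1\|$ at $q_t$ must be removed.
3. The factor $\|P_oC_1\|$ of [9, (35)] must be restored in the three terms of $\Lambda_V$ which lost it.
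4. In accordance with [9, (21)], $\|\bar W_1\|$ must be replaced by $\kappa^{-2}\|\bar W_1\Delta_3(\kappa)\|$.

Denote the repaired constants by $\Gamma_V^*$ and $\Lambda_V^*$. Then $\Gamma=\Gamma_V^*$ by inspection, and $\Lambda\ge\Lambda_V^*$ by Appendix A.1. Hence Proposition 1 applies whenever $\Lambda_V^*>0$, and then $\Gamma/\Lambda\le\Gamma_V^*/\Lambda_V^*$.

### 3.2 Counterexamples

In all three examples $n=1$ and $h_1=h_2=0$. In the first two, the parameters are any that satisfy C1, see Remark 2. By continuity, constants equal to zero may be replaced by small positive numbers.

**Example 1 (the margin must involve $q_u$).** Let $q=-Bu$ and $x_d=0$. All the printed hypotheses hold, and in addition $\Lambda_V=\lambda>0$. However, $\dot x_2=0$, so $e_1$ is unbounded if $x_2(0)\ne0$. The printed proposition thus fails even if its second condition is read as $\Lambda_V>0$.

**Example 2 (the printed perturbation level is too small).** Let $q=0$ and $x_d=\sin t$. Then $\Gamma_V=0$ and $\Lambda_V>0$, so the printed bound claims that $\zeta\to0$. Integrating the last row of (7) over $[t,t+\pi]$ would then give $\ddot x_d(t+\pi)-\ddot x_d(t)\to0$. This difference equals $2\sin t$, a contradiction.

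**Example 3 (the factor $\chi$ cannot be omitted).** Let $q=0$, so that $\Lambda=\Lambda_V=\lambda$ and $\Gamma=\beta x_{b3}$. Appendix A.2 constructs parameters satisfying C1 and C2, and a periodic reference, for which every solution has

$$
\limsup_{t\to\infty}\|\zeta(t)\|>\Gamma/\Lambda .
$$

We do not claim that $\chi$ is the smallest admissible factor.

## 4 Conclusions

The relations $\dot X=M\zeta$ and $\zeta=NX+\varphi$ provide both the error dynamics and the bound on the rate of the disturbance. For globally Lipschitz nonlinearities, a reference with three bounded derivatives and a positive margin $\Lambda$, practical stability then follows from one scalar inequality. The examples show that the statement of [9] requires correction in its margin, in its perturbation level and in its pointwise bound.

## A Appendix

### A.1 A closed-form bound for the margin

Write $\zeta=(\bar e,\bar z,\tilde u)$ with $\bar e\in\mathbb R^{2n}$ and $\bar z\in\mathbb R^{3n}$. Let $\eta$ and $\theta$ be the tracking and observer components of $A(\bar e,\bar z,0)$. In the notation of [9],

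$$
\eta=\kappa\omega\bar H_c\bar e+\kappa^{-1}\omega\bar W_1\Delta_3(\kappa)\bar z,\qquad \theta=\omega\bar H_o\bar z.
$$

By (5),

$$
\dot e_1=\eta_1,\quad \dot e_2=\kappa\omega\eta_2+B\tilde u,\quad \dot{\hat e}_1=\eta_1+\theta_1,\quad \dot{\hat e}_2=\kappa\omega\eta_2+\omega\theta_2.
$$

The margin of [9] is expressed through the rows

$$
\begin{aligned}
W_{h2b}&=[\,2h_{1a}+h_{2a},\ \ \kappa\omega(2h_{1b}+h_{2b})\,], & W_{h3b}&=[\,h_{1a},\ \ \omega h_{1b},\ \ 0\,],\\
W_{h5b}&=[\,h_{1a},\ \ \kappa\omega h_{1b}\,], & W_{q2}&=[\,q_{z1},\ \ \kappa\omega q_{z2}\,],
\end{aligned}
$$

where the derivatives in $W_{q2}$ have been replaced by their bounds. The triangle and Cauchy–Schwarz inequalities, applied in (11), give

$$
\begin{aligned}
\Lambda\ge\lambda&-\kappa\omega\big(\beta\|W_{h5b}\|+p\|W_{h2b}\|+p\|W_{q2}\|\big)\big(\|\bar H_c\|+\kappa^{-2}\|\bar W_1\Delta_3(\kappa)\|\big)\\
&-(p+\beta)\omega\|W_{h3b}\|\|\bar H_o\|-p\big(\|B\|q_{z2}+\|T^{-1}\|q_u\big)-p\|B\|(h_{1b}+h_{2b}).
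\end{aligned}
$$

The constant $\Lambda_V^*$ is the same expression with the last subtracted term replaced by

$$
p(\kappa\omega)^{-1}\|B\|\|W_{h2b}\|+p\|B\|h_{1b}+2h_{1b}.
$$

This is no smaller than the term it replaces, because $\|W_{h2b}\|\ge\kappa\omega(h_{1b}+h_{2b})$. Hence $\Lambda\ge\Lambda_V^*$.

### A.2 Construction of Example 3

Take $\omega=1$, $K_1=K_2=3$, $K_3=1$, $K_p=\kappa^2$, $K_d=2\kappa$, $B>0$ and $x_{b3}=1$. The parameters $\kappa$, $T$ and $B$ will be chosen small, in this order. Put $w:=B\tilde u$ and $y:=(\bar e,\tilde z)$. Then (7) reads

$$
\begin{aligned}
\dot{\bar e}&=\kappa\bar H_c\bar e+O\big(\kappa^{-1}(\|\tilde z\|+|w|)\big),\qquad \bar H_c=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\\
\dot{\tilde z}&=(\tilde z_2-3\tilde z_1,\ \ \tilde z_3-3\tilde z_1-w,\ \ -\tilde z_1),\\
\dot w&=-w/T+c(y)+\dddot x_d,
\end{aligned}\tag{15}
$$

where

$$
c(y):=\kappa^2\dot{\hat e}_1+2\kappa\dot{\hat e}_2-\tilde z_1=-\tilde z_1+O\big(\kappa^3\|\bar e\|+\kappa\|\tilde z\|\big).
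$$

System (15) is linear and does not involve $B$. The constant $T$ appears only where shown.

*Step 1: a lower bound for $\Lambda$.* The variable $\xi:=\tilde z_1-\tilde z_2+\tilde z_3$ satisfies $\dot\xi=w-\xi$. For $S_0:=\frac12(\tilde z_1^2+\tilde z_3^2)+\frac14\xi^2$, expansion gives

$$
\dot S_0-\tilde z_1w=\tfrac12w^2-(\tilde z_1+\tfrac12\xi)^2-(\tilde z_1+\tfrac12w)^2-\tfrac14(\xi-w)^2\le\tfrac12w^2.
$$

The observer matrix is Hurwitz, so there is a positive definite quadratic form $S_1(\tilde z)$ with $\dot S_1\le-\|\tilde z\|^2+O(w^2)$. Fix $\delta>0$ so small that

$$
\dot S_0+\delta\dot S_1-\tilde z_1w\le0.51w^2-\delta\|\tilde z\|^2.
$$

Let $S_2(\bar e)$ be the positive definite quadratic form whose derivative along $\dot{\bar e}=\bar H_c\bar e$ is $-\|\bar e\|^2$. Put $S:=S_0+\delta S_1+\kappa^4S_2$ and $\rho:=\kappa^{5/2}\|\bar e\|$. Then

$$
\dot S+wc(y)\le0.51w^2-\delta\|\tilde z\|^2-\rho^2+O(\kappa^{1/2})\big(\rho^2+\|\tilde z\|^2+w^2\big).
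$$

For each sufficiently small $\kappa$, the right-hand side is at most $0.52w^2-\varepsilon\|y\|^2$, where $\varepsilon>0$ is independent of $T$ and $B$. The function $V:=B^{-2}(S+\frac12w^2)$ has the form (8), and

$$
\zeta^TPA\zeta\le-(T^{-1}-0.52)\tilde u^2-\varepsilon B^{-2}\|y\|^2.
$$

Hence, for $T<1$ and $B^2\le\varepsilon T$, conditions C1 and C2 hold and

$$
\frac{\Gamma}{\Lambda}\le\frac1B\cdot\frac{T}{1-0.52T}.\tag{16}
$$

In particular, (15) is exponentially stable.

*Step 2: the step response.* Let $r(t)$ be the response of $w$ in (15), from rest, to the input $\dddot x_d\equiv1$. At equilibrium $\tilde z_1=\dot{\hat e}_1=\dot{\hat e}_2=0$, so $r(\infty)=T$. Variation of constants gives

$$
\frac{r(t)}{T}=1-\exp(-t/T)+\int_0^t\exp\Big(-\frac{t-\tau}{T}\Big)\,c\Big(\frac{y(\tau)}{T}\Big)\,d\tau.\tag{17}
$$

Here $y/T$ is the response to $r/T$ of a linear system independent of $T$. For fixed $\kappa$ and $t\in[0,2]$, the integral is therefore $O(T)\sup_{[0,2]}|r/T|$. It follows that $r/T=1-\exp(-t/T)+O(T)$ as $T\to0$. Thus $y/T$ converges uniformly on $[0,2]$ to the response $y_0$ to $w\equiv1$. Using (17) once more,

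$$
r(2)=T+T^2\big(c(y_0(2))+o(1)\big).
$$

The transfer function from $w$ to $-\tilde z_1$ is $s/(s+1)^3$, whose step response is $\frac12t^2\exp(-t)$. Along $y_0$ we also have $\|\bar e\|=O(\kappa^{-1})$ on $[0,2]$. Hence $c(y_0(2))=2\exp(-2)+O(\kappa)$, which exceeds $0.27$ for small $\kappa$.

Fix such a $\kappa$, small enough also for Step 1. Then fix $T<1$ so small that

$$
2r(2)-T>T+0.54T^2>\frac{T}{1-0.52T},\tag{18}
$$

and finally fix $B$ with $B^2\le\varepsilon T$.

*Step 3: the reference.* The impulse response $g:=\dot r$ is integrable, and

$$
\int_0^2g\,d\tau-\int_2^\infty g\,d\tau=2r(2)-T.
$$

Choose a continuous periodic function $f$ with zero mean and $|f|\le1$, such that $f(-\tau)=1$ on $[0,2]$ and $f(-\tau)=-1$ on $[2+m^{-1},m]$. By (18), for large $m$,

$$
J:=\int_0^\infty g(\tau)f(-\tau)\,d\tau>\frac{T}{1-0.52T}.
$$

Taking the zero-mean primitive three times gives a periodic $C^3$ reference with $\dddot x_d=f$. It satisfies Assumption 1 with $x_{b3}=1$. For every initial condition, $w$ tends to $J$ along the multiples of the period. By (16),

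$$
\limsup_{t\to\infty}\|\zeta(t)\|\ge\frac JB>\frac{\Gamma}{\Lambda}.\qquad∎
$$

## References

[1] C. Aguilar-Ibanez, H. Sira-Ramirez and J. A. Acosta. Stability of active disturbance rejection control for uncertain systems: A Lyapunov perspective. *International Journal of Robust and Nonlinear Control*, 27(18):4541–4553, 2017.

[2] R. W. Aldhaheri and H. K. Khalil. Effect of unmodeled actuator dynamics on output feedback stabilization of nonlinear systems. *Automatica*, 32(9):1323–1327, 1996.

[3] X.-Q. Dao, N.-B. Le and L.-M. Nguyen. Actuator-aware observer inputs for cascade ADRC of quadrotors under rotor lag, measurement delay and sensor noise. arXiv:2610.39126, 2026.

[4] A. Davydov, V. Centorrino, A. Gokhale, G. Russo and F. Bullo. Time-varying convex optimization: A contraction and equilibrium tracking approach. arXiv:2305.15595, 2023.

[5] Z. Gao. Active disturbance rejection control: a paradigm shift in feedback control system design. In *2006 American Control Conference*, pages 2399–2405, 2006.

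[6] J. Han. From PID to active disturbance rejection control. *IEEE Transactions on Industrial Electronics*, 56(3):900–906, 2009.

[7] H. K. Khalil. *Nonlinear Systems*. Third edition, Prentice Hall, 2002.

[8] N. N. Krasovskii. *Stability of Motion*. Stanford University Press, 1963.

[9] R. Patelski and D. Pazderski. Tracking control for a cascade perturbed control system using the active disturbance rejection paradigm. *Archives of Control Sciences*, 29(2):387–408, 2019; arXiv:2002.01360. All statements and equation numbers quoted here refer to the arXiv version.

[10] S. Shao and Z. Gao. On the conditions of exponential stability in active disturbance rejection control based on singular perturbation analysis. *International Journal of Control*, 90(10):2085–2097, 2017.

[11] S. Zhong, Y. Huang and L. Guo. A parameter formula connecting PID and ADRC. arXiv:1910.14283, 2019.
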